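# TESTING FOR LINES AMONG SCATTERED POINTS WITHOUT A MODEL FOR THE INTENSITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Among $\ell$ uniformly scattered points, the number of sets of $k$ points that lie within $\delta$ of a line is of order $\lambda=\ell^k\delta^{k-2}$. An excess may indicate genuine alignments, or merely an uneven scatter. We show that the two explanations can be separated without modelling the scatter. We construct a test whose level holds, in finite samples, for every mixture of independent and identically distributed samples, and so for every Poisson or Cox process. Let $k\ge5$ be fixed and $\delta=\ell^{-\gamma}$, with $1<\gamma\le(k+1)/(k-1)$. Suppose that on average $M\le\ell$ randomly placed $k$-point alignments are added to a Poisson background whose intensity is bounded by a multiple of $\ell$. The test detects them if $M/\lambda^{1/2}\to\infty$, and this rate cannot be improved even when the intensity is known. For sufficiently thin lines an unrestricted null hypothesis has a polynomial cost, which we determine over a range of widths. If the null intensity is assumed bounded, but not smooth, there is no cost in rate for any $k\ge3$ and $\gamma>1$.

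KEYWORDS. Cox process, hypercontractivity, ley line, minimax test, Poisson process, Radon transform, $U$-statistic.

SHORT TITLE. Testing for lines of points.

## 1. INTRODUCTION

A disturbance that moves along a fault at constant speed, triggering earthquakes, leaves a line of points in the time–position plane. The other events in a catalogue are distributed very unevenly, and they too form lines. The same difficulty is at the centre of the ley-line problem in archaeology, where sites may be aligned by design or because they follow the terrain. In each case one wants to know whether the alignments exceed what an uneven scatter could produce.

Hall, Tajvidi and Malin (2006) compare the count in a thin strip with the counts in two flanking strips. Their theory assumes a Poisson background with a twice differentiable intensity, and treats lines that carry at least logarithmically many points. They remark that the Poisson assumption seems hard to remove without a specific model and extensive simulation. Their motivating picture, in which a small fraction of events belong to travelling bursts, also raises a second question. If each burst produces only a few events, then no single line is significant, and the evidence lies in the number of lines.

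We answer the second question under a null hypothesis that says only that, given some latent variable, the points are independent and identically distributed. Their distribution is unrestricted. It may have ridges of any width, atoms, or fractal support. All Cox processes are included, and therefore so are Poisson cluster processes with Poisson numbers of independently placed offspring.

So large a null hypothesis might be expected to explain any set of lines. The reason that it cannot is that a ridge carries a Poisson number of points. Ridges that produce an excess of $k$-point alignments must also produce an excess of $(k-1)$-point or of $(k+1)$-point alignments. Our main result is that this constraint can be exploited with no loss in rate. For $k\ge5$, for line widths $\delta=\ell^{-\gamma}$ with $1<\gamma\le(k+1)/(k-1)$, and for randomly placed lines in a Poisson background of intensity $O(\ell)$, the test matches an oracle who knows the intensity. For example, when $k=5$ and $\delta=\ell^{-4/3}$ there are about $\ell$ chance alignments, and any number of genuine ones between a large multiple of $\ell^{1/2}$ and $\ell$ can be detected.

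Three ingredients are involved. The first is a polynomial in the strip and flank counts whose mean is nonnegative for every Poisson process. The second is an upper confidence bound for the mean of such a polynomial, valid whatever the intensity. The third is a smoothing property of the Radon transform, which shows that the flanks cancel a bounded background on average over lines, however rough that background may be.

The results have limits. They concern the presence of lines, not the identity of individual lines. They assume a bounded number of points per line, and some such restriction is necessary, since lines with Poisson numbers of points belong to the null hypothesis. Dependent backgrounds that are not mixtures of independent samples are not covered. The constants are far too large for the test to be used as it stands. Finally, for $k=3$ and $4$ we reach the oracle's rate only when the null intensity is bounded.

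Counts of approximate alignments were studied by Broadbent (1980), Kendall and Kendall (1980) and Small (1982), and Poisson limits for them by Silverman and Brown (1978). There, calibration rests on a model for the scatter or on random perturbation of the data. Lezama *et al.* (2015) use flanking regions to estimate local intensity in computer vision. Arias-Castro, Donoho and Huo (2006) detect curves in a uniform background, and identify nonuniform clutter as a problem for further work. Bartlett (1964) showed that clustering and heterogeneity can have the same law.

The closest work on unrestricted null hypotheses is that of Hutter (2022). He tests independence by comparing the numbers of values that occur $k-1$, $k$ and $k+1$ times in a sample, and we borrow the idea of that comparison. Section 5.2 of the preprint *When is a Hawkes process a Cox process?* (2026) uses nonnegative polynomials to obtain a test that is valid for all Cox processes and consistent against a fixed stationary ergodic non-Cox law. Both methods use counts in disjoint cells, which are independent under a Poisson law. Our strips overlap heavily, their counts have unknown dependence, and the alternatives are at the limit of detectability. We handle this with a Poisson version of the global hypercontractive inequality of Keevash *et al.* (2019).

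## 2. METHODOLOGY

The data form a finite pattern $\mathcal P$ of points $z=(t,x)$ in $\mathcal D=[0,1]^2$. Coincident points are allowed and are treated as distinct. The null hypothesis is

$H_0$: *conditionally on a latent variable, $\mathcal P$ consists of a fixed number of independent and identically distributed points.*

Both the number and the distribution may depend on the latent variable.

Fix $k\ge3$ and $\delta>0$. With $\tau=1/(2k-1)$, define $k$ separated time windows,
$$\mathcal W_i=[(2i-2)\tau,(2i-1)\tau]\times[0,1],\qquad 1\le i\le k .$$
Each pair of data points, one in $\mathcal W_1$ and one in $\mathcal W_k$, determines a line $x=L(t)$. We call these two points anchors. Following Hall *et al.* (2006), surround $L$ by a teststrip made of an axial substrip and two flanks. Put
$$\psi(s)=I(|s|\le1)-I(1<|s|\le2),\qquad \psi_L(t,x)=\psi[\{x-L(t)\}/\delta].$$
Let $S_i$ and $N_i$ be the sums of $\psi_L$ and $|\psi_L|$ over the data in $\mathcal W_i$. Thus $S_i$ is the axial count minus the flank count, and $N_i$ is their total.

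For $k\ge5$ and $\beta>0$, our statistic is the following sum over all pairs of anchors:
$$F=\sum\,(S_2^2-N_2)\,\bigl\{\beta^{-1}-2S_3+\beta\,(S_3^2-N_3)\bigr\}\prod_{i=4}^{k-2}N_i . \tag{2.1}$$
The product is $1$ if $k=5$. Since $S_i^2-N_i$ is the sum of $\psi_L(z)\psi_L(z')$ over ordered pairs of distinct points in $\mathcal W_i$, we may write
$$F=\beta^{-1}W_{k-1}-2W_k+\beta W_{k+1}, \tag{2.2}$$
where $W_j$ is a signed count of aligned $j$-tuples.

Suppose $\mathcal P$ is Poisson with any finite intensity measure $\mu$. Let $m_i$ and $\bar m_i$ be the $\mu$-integrals of $\psi_L$ and $|\psi_L|$ over $\mathcal W_i$. The windows are independent, so
$$E(F)=\beta^{-1}\int_{\mathcal W_1}\int_{\mathcal W_k}m_2^2\,(1-\beta m_3)^2\prod_{i=4}^{k-2}\bar m_i\;d\mu\,d\mu\ \ge\ 0 . \tag{2.3}$$
In contrast, a genuine $k$-point line can contribute to $W_k$ but cannot by itself contribute to $W_{k+1}$. Such lines drive $F$ downwards when $\beta$ is large.

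To decide whether $F$ is significantly negative, put $D_zF=F(\mathcal P+z)-F(\mathcal P)$. For a list $A=(z_1,\dots,z_i)$ of locations in $\mathcal D$, put $D_A=D_{z_1}\cdots D_{z_i}$. Then $D_AF$ is the contribution from tuples that use all the added points. Define
$$\Delta=\sup_{A\ne\emptyset}|D_AF| .$$
This is a higher-order form of the local sensitivity of Nissim, Raskhodnikova and Smith (2007). Only lists of length at most $k+1$ matter. For each number of data points $\Delta$ is a semialgebraic function of their coordinates, so it is measurable.

Given a level $\alpha\in(0,1)$, put $b_r=9^r\,r!$ and $R=\lceil4b_{k+1}^2\log(4/\alpha)\rceil$. Allocate the points independently to $R$ subsamples, with probability $\alpha/(2R)$ for each subsample, and discard the points not allocated. Compute $F_i$ and $\Delta_i$ from the $i$th subsample. Then
$$\text{reject }H_0\text{ if and only if }\quad\max_{i\le R}F_i+2\max_{i\le R}\Delta_i<0 . \tag{2.4}$$
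The rule needs no estimate of intensity or variance, and no simulation of a null model.

When the null intensity is bounded, a simpler statistic suffices for all $k\ge3$. It is again a sum over pairs of anchors:
$$U=\sum S_2S_3\cdots S_{k-1}. \tag{2.5}$$

## 3. THEORETICAL PROPERTIES

Our first result involves no asymptotics.

**Theorem 3.1.** *For all $k\ge5$, $\delta>0$ and $\beta>0$, and every law satisfying $H_0$, the test (2.4) rejects with probability at most $\alpha$.*

To study power, fix $k\ge3$, $K\ge4$ and $\gamma>1$, and let $\ell\to\infty$. Put
$$\delta=\ell^{-\gamma},\qquad\rho=\ell\delta,\qquad\lambda_j=\ell^j\delta^{j-2}=\ell^2\rho^{j-2},\qquad\sigma_j=1+\lambda_j^{1/2}.$$
In a uniform scatter, $\rho$ is the order of the expected count in a strip, and $\lambda_j$ is that of the number of $j$-point alignments.

A *burst* is generated from the following independent ingredients:

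- a line $L(t)=(1-t)u+tv$, where $(u,v)$ has a density on $[\delta,1-\delta]^2$ bounded by $K$;
- a size $\nu\in\{0,\dots,k\}$, with $P(\nu=k)\ge1/K$;
- independent and identically distributed pairs $(t_i,e_i)$, where $t_i$ has a density on $[0,1]$ between $1/K$ and $K$, and $|e_i|\le\delta/2$.

The burst consists of the points $(t_i,L(t_i)+e_i)$, for $i\le\nu$.

For $0\le M\le\ell$, let $H_1(M)$ be the class of laws obtained as follows. Start with a Poisson process of intensity $\ell f$, where $f$ is measurable and $0\le f\le K$. Independently, add a Poisson number, with mean $M$, of independent and identically distributed bursts.

**Theorem 3.2.** *Let $k\ge5$ and $1<\gamma<(k-1)/(k-3)$. Put*
$$\beta=(\sigma_{k-1}/\sigma_{k+1})^{1/2},\qquad M^*=(\sigma_{k-1}\sigma_{k+1})^{1/2}.$$
*If $M\le\ell$ and $M/M^*\to\infty$, then the power of the test (2.4) tends to $1$, uniformly over $H_1(M)$.*

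Call a burst *standard* if $(u,v)$ is uniform on $[\frac14,\frac34]^2$ and $(t_i,e_i)$ is uniform on $[0,1]\times[-\delta/2,\delta/2]$. The next result limits the performance of an oracle.

**Theorem 3.3.** *Let $k\ge3$ and $\gamma>1$. Consider the member of $H_1(M)$ with $f\equiv1$ and standard bursts of size $k$. If $M/\sigma_k\to0$, then its total variation distance from the Poisson process with the same mean intensity tends to $0$.*

Put $\gamma_0=(k+1)/(k-1)$. If $\gamma\le\gamma_0$ then $\lambda_{k+1}\ge1$. Since $\lambda_{k-1}\lambda_{k+1}=\lambda_k^2$, both $M^*$ and $\sigma_k$ are then of order $\lambda_k^{1/2}$. This gives our main conclusion: *for $k\ge5$ and $1<\gamma\le\gamma_0$, rejecting the whole of $H_0$ requires the same order of number of lines as rejecting a single, known Poisson process.*

The restriction to $\gamma\le\gamma_0$ cannot simply be dropped.

**Theorem 3.4.** *Let $k\ge5$ and $\gamma_0\le\gamma<(k-1)/(k-3)$, and suppose*
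$$M=o\bigl\{\min\bigl(\lambda_{k-1}^{1/4},\ \ell^{1/k}\bigr)\bigr\}.$$
*Then there are a Cox process and a member of $H_1(M)$ whose total variation distance tends to $0$.*

This cost disappears when the null intensity is bounded, and alignments of three or four points can then be treated too.

**Theorem 3.5.** *Let $k\ge3$ and $\gamma>1$. There is a constant $C_0=C_0(k,K,\gamma)$ such that the test which rejects when $U>C_0\alpha^{-1/2}\sigma_k$ has the following properties. For all large $\ell$, its level is at most $\alpha$ under every Poisson or Cox process whose intensity function is bounded by $K\ell$. If $M\le\ell$ and $M/\sigma_k\to\infty$, its power tends to $1$, uniformly over $H_1(M)$.*

Say that the threshold is $M_\ell$ if, at each fixed level, power tending uniformly to $1$ is attainable when $M/M_\ell\to\infty$, while no test has worst-case power asymptotically above its level when $M/M_\ell\to0$. Put
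$$\gamma_1=\frac{k^2-k-4}{k(k-3)},\qquad\gamma_2=\frac{k-1}{k-3}.$$
Then $\lambda_{k-1}^{1/4}\le\ell^{1/k}$ exactly when $\gamma\ge\gamma_1$, and the theorems give the following thresholds.

| Null hypothesis | Line size | Width exponent | Threshold |
|---|---|---|---|
| $H_0$ | $k\ge5$ | $1<\gamma\le\gamma_0$ | $\lambda_k^{1/2}$ |
| $H_0$ | $k\ge5$ | $\gamma_1\le\gamma<\gamma_2$ | $\lambda_{k-1}^{1/4}$ |
| Intensity at most $K\ell$ | $k\ge3$ | $\gamma>1$ | $1+\lambda_k^{1/2}$ |

The threshold in the second row exceeds $\sigma_k$ by a power of $\ell$. On the interval $(\gamma_0,\gamma_1)$, which has length $4/\{k(k-1)(k-3)\}$, our bounds do not meet. There the lower bound is $\max(\sigma_k,\ell^{1/k})$ and the upper bound is $\lambda_{k-1}^{1/4}$.

## 4. TECHNICAL ARGUMENTS

We use two facts about a Poisson process $\eta$ with finite intensity measure $\mu$ on an arbitrary measurable space; see Last and Penrose (2011). The first is the Mecke formula,
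$$E\sum{}^{\ne}\,g(\eta,z_1,\dots,z_i)=\int E\,g(\eta+z_1+\dots+z_i,z_1,\dots,z_i)\,d\mu^i, \tag{4.1}$$
in which the sum is over ordered tuples of distinct points of $\eta$. The second is that, for square-integrable $G=G(\eta)$,
$$\operatorname{var}G=\sum_{i\ge1}\frac1{i!}\int\{E\,D_{z_1,\dots,z_i}G\}^2\,d\mu^i . \tag{4.2}$$

### 4.1. Proof of Theorem 3.1

A *polynomial of degree at most $r$* is a variable $G=\sum_{i=0}^r\sum^{\ne}g_i(z_1,\dots,z_i)$, with bounded measurable kernels $g_i$. We allow the kernels to take values in a separable Hilbert space, and write $\|G\|_p=(E|G|^p)^{1/p}$.

Applying (4.2) to $D_zG$ shows that $\int E(D_zG)^2d\mu$ equals the series in (4.2) with its $i$th term multiplied by $i$. Hence
$$\operatorname{var}G\le\int\|D_zG\|_2^2\,d\mu,\qquad\int\|D_zG\|_2^2\,d\mu\le r\|G\|_2^2 . \tag{4.3}$$
The first inequality is the Poincaré inequality, valid for all real square-integrable $G$. The second holds for polynomials of degree at most $r$, and extends to Hilbert-valued ones by summing over coordinates.

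Put $\Gamma(G)=\sup_A\|D_AG\|_2$, where the empty list is included. The following is a Poisson analogue of Lemma 3.6 of Keevash *et al.* (2019).

**Lemma 4.1.** *If $G$ is a polynomial of degree at most $r$, then $\|G\|_4^2\le b_r\,\Gamma(G)\,\|G\|_2$.*

*Proof.* We use induction on $r$, for all Hilbert spaces simultaneously. The cases $r=0$ and $\|G\|_2=0$ are trivial. Write $\Gamma=\Gamma(G)$ and $b=b_{r-1}$.

Regard $DG=(z\mapsto D_zG)$ as a polynomial of degree at most $r-1$ with values in an $L^2(\mu)$ space. By (4.3), $\|DG\|_2^2\le r\|G\|_2^2$. Applying (4.3) to each $D_AG$ gives $\Gamma(DG)^2\le r\Gamma^2$. Also $\Gamma(D_zG)\le\Gamma$ for each $z$. The induction hypothesis therefore yields
$$\|DG\|_4^2\le rb\,\Gamma\|G\|_2,\qquad\int\|D_zG\|_4^4\,d\mu\le rb^2\,\Gamma^2\|G\|_2^2 .$$

Now $(D_z|G|^2)^2\le8|G|^2|D_zG|^2+2|D_zG|^4$. The Poincaré inequality for $|G|^2$, followed by the Cauchy–Schwarz inequality, gives
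$$\|G\|_4^4\le\|G\|_2^4+8\|G\|_4^2\,\|DG\|_4^2+2\int\|D_zG\|_4^4\,d\mu .$$
Thus $y=\|G\|_4^2/(\Gamma\|G\|_2)$ satisfies $y^2\le8rby+3rb^2$, and so $y\le9rb=b_r$. ∎

**Lemma 4.2.** *Let $F$ be a real polynomial of degree at most $r$, and let $\Delta$ be a finite measurable function of $\eta$ with $|D_AF|\le\Delta$ for all nonempty $A$. Put $\pi_r=1/(4b_r^2)$. Then, whatever $\mu$, independent copies $(F_i,\Delta_i)$ of $(F,\Delta)$ satisfy*
$$P\Bigl\{\max_{i\le R}F_i+2\max_{i\le R}\Delta_i<E(F)\Bigr\}\le2(1-\pi_r)^R .$$

*Proof.* Let $d\ge0$ be the least number such that $P(\Delta>d)\le\pi_r$. Then $P(\Delta\ge d)\ge\pi_r$.

We claim that $\|D_AF\|_2\le2d$ for every nonempty $A$. This is clear for lists longer than $r$. Suppose it holds for all lists longer than $A$, but that $G=D_AF$ has $\|G\|_2>2d$. Then $\Gamma(G)=\|G\|_2$, so Lemma 4.1 gives $E(G^4)\le b_r^2\|G\|_2^4$. By the Paley–Zygmund inequality,
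$$P(\Delta>d)\ge P\bigl(|G|>\tfrac12\|G\|_2\bigr)\ge9/(16b_r^2)>\pi_r .$$
This is a contradiction, and the claim follows by downward induction.

Next take $G=F-E(F)$. If $\|G\|_2\le2d$, Cantelli's inequality gives $P(G\ge-2d)\ge\frac12$. Otherwise $\Gamma(G)=\|G\|_2$ by the claim, and again $E(G^4)\le b_r^2\|G\|_2^4$. Hölder's inequality then gives $E|G|\ge\|G\|_2/b_r$. Since $G$ has zero mean,
$$\tfrac12E|G|=E(G^+)\le\|G\|_2\,P(G>0)^{1/2},$$
and so $P(G>0)\ge\pi_r$.

In both cases $P\{F\ge E(F)-2d\}\ge\pi_r$. Hence, except with probability at most $2(1-\pi_r)^R$, some $F_i$ is at least $E(F)-2d$ and some $\Delta_i$ is at least $d$. ∎

To prove the theorem, condition on the latent variable. The number of points retained by the test is binomial with success probability $\alpha/2$. The total variation distance between the binomial $(n,p)$ and Poisson $(np)$ laws is at most $p$ (Barbour and Hall, 1984). We may therefore make the number Poisson, changing the rejection probability by at most $\alpha/2$.

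The subsamples are then independent Poisson processes with a common intensity measure. By (2.3) and Lemma 4.2, the test rejects with probability at most $2\exp(-R\pi_{k+1})\le\alpha/2$. This proves Theorem 3.1.

### 4.2. Moments of strip statistics

From now on $\ell$ is large, and $C$ denotes positive constants depending only on $k$, $K$, $\gamma$ and, where subsamples are involved, $\alpha$.

A *strip statistic of order $j$*, for $3\le j\le k+1$, is a sum $W=\sum^{\ne}h(z_1,\dots,z_j)$ of the following form. The coordinates $z_1$ and $z_j$ are restricted to $\mathcal W_1$ and $\mathcal W_k$, and determine $L$. Each other coordinate is restricted to a prescribed inner window, with at most two coordinates per window. It contributes to $h$ a factor $\psi_L$, in which case it is called signed, or a factor $|\psi_L|$. At least $\min(2,j-2)$ coordinates are signed. The statistics $U$, $W_{k-1}$, $W_k$ and $W_{k+1}$ are of this type.

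Call a tuple *active* if $h\ne0$. Under $H_1(M)$, call each burst and each background point a *cluster*. A tuple is *scattered* if its points come from different clusters, *pure* if they all come from one burst, and *mixed* otherwise. Let $p(W)$ be the expected number of pure active tuples. Then
$$p(W)\le CM;\qquad p(W)\ge M/C\ \text{ if }j=k;\qquad p(W)=0\ \text{ if }j=k+1. \tag{4.4}$$
For the lower bound, note that with probability at least $1/C$ a burst has $k$ points lying in the prescribed windows. Between its anchors, the line through them is within $\delta/2$ of the line of the burst. Hence $h=+1$ for every pure tuple that lies in the prescribed windows.

**Lemma 4.3.** *Uniformly over $H_1(M)$ and $0\le M\le\ell$, a strip statistic of order $j$ satisfies*
$$|E(W)-p(W)|\le C(\sigma_j+M\rho\log\ell),\qquad\operatorname{var}W\le C\sigma_j\{\sigma_j+p(W)+M\rho\log\ell\}.$$

*Proof.* The clusters form a Poisson process, with intensity measure $\Lambda$ say. Let $\kappa$ be the mean measure of $\mathcal P$. For a burst, $L(t)$ has density at most $2K$ for each $t$. Since $M\le\ell$, it follows that $\kappa$ has density at most $C\ell$.

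*Step 1: counts in tubes.* A *tube* is a set $\{z\in\mathcal D:|x-a-bt|\le3\delta\}$, with $a,b\in\delta\mathbb Z\cap[-3,3]$. There are $O(\delta^{-2})$ tubes, and every active tuple lies in one.

Two locations whose times differ by $s$ lie in at most $C/(s+\delta)$ common tubes, and in none unless their positions differ by at most $6(s+\delta)$. In particular, one location lies in at most $C/\delta$ tubes, and two locations in different windows lie in at most $C$.

Each tube has $\kappa$-measure at most $C\rho$. Consider two points of a burst, and condition on their pairs $(t_i,e_i)$, with time difference $s$. The set of $(u,v)$ for which both points fall in a given tube has area at most $C\delta^2/(s+\delta)$. Integrating over $s$, the expected number of bursts with two or more points in the tube is at most $C\theta$, where
$$\theta=M\delta^2\log\ell\le\delta\rho\log\ell .$$
Partition a tuple according to clusters, and apply (4.1) to the cluster process. For $2\le i\le k+1$, the expected numbers of scattered, pure and mixed $i$-tuples in a tube are at most
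$$C\rho^i,\qquad C\theta,\qquad C\rho\theta, \tag{4.5}$$
respectively. Summing over tubes gives $\int|h|\,d\kappa^j\le C\lambda_j$, and shows that the expected number of mixed active tuples is at most $CM\rho\log\ell$.

For a nonempty list $A$, let $Z_A$ be the number of active tuples in $\mathcal P+A$ that use every point of $A$. If $A$ meets two windows, these tuples lie in at most $C$ tubes, so $E(Z_A)\le C$. If $A$ lies in one window, they lie in at most $C/\delta$ tubes and contain at least $j'=\max(2,j-2)$ points of $\mathcal P$. In the remaining cases $Z_A=0$. Since $\delta^{-1}\rho^{j'}\le\lambda_j^{1/2}$ and $\delta^{-1}\theta\le\rho\log\ell$, we obtain
$$\sup_{A\neq\emptyset}E(Z_A)\le C\sigma_j . \tag{4.6}$$

*Step 2: cancellation by the flanks.* For bounded $g$ supported in $\mathcal D$, put $Xg(a,b)=\int g(t,a+bt)\,dt$. Let $\nabla_s$ denote an increment of size $s$ in $a$, and let $\|\cdot\|$ denote the Lebesgue $L^2$ norm.

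The Fourier transform of $Xg$ in $a$ is $\hat g(-b\xi,\xi)$. Plancherel's identity and the substitution $\omega=-b\xi$ give
$$\|\nabla_sXg\|^2=\frac1{2\pi}\iint\frac{|e^{is\xi}-1|^2}{|\xi|}\,|\hat g(\omega,\xi)|^2\,d\omega\,d\xi\le C|s|\,\|g\|^2. \tag{4.7}$$
This is the classical gain of half a derivative by the Radon transform (Natterer, 1986). A related orthogonality between differences of strips was used by Roth (1972).

For $L(t)=a+bt$, put $m_g(a,b)=\int\psi_L\,g\,dz$. Because $\int\psi=0$,
$$m_g=\int\psi(s/\delta)\,\nabla_sXg\,ds,\qquad\text{and so}\qquad\|m_g\|\le C\delta^{3/2}\|g\| .$$
For anchors $(t,x)$ and $(t',x')$ with fixed times, $dx\,dx'=(t'-t)\,da\,db$. Therefore
$$\int_{\mathcal W_1}\int_{\mathcal W_k}m_g^2\,d\kappa\,d\kappa\le C\ell^2\delta^3\|g\|^2. \tag{4.8}$$
Let $\kappa_i$ be the density of $\kappa$ restricted to $\mathcal W_i$. For $g=\kappa_i$, the right side of (4.8) is at most $C\ell\rho^3$.

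*Step 3: the mean.* Pure tuples contribute $p(W)$, and mixed tuples contribute $O(M\rho\log\ell)$. Scattered tuples contribute $\int h\,d\kappa^j$. We show that this is $O(\ell\rho^{j-1})$, and hence $O(\sigma_j)$.

If $j\ge4$, fix the anchors. Two signed coordinates integrate to factors of the form $m_{\kappa_i}$, and the other inner coordinates to $O(\rho^{j-4})$. The bound follows from (4.8) and the Cauchy–Schwarz inequality.

If $j=3$, let $\mathcal W_i$ be the inner window. The change of variables in Step 2 gives $\int h\,d\kappa^3=\iint m_{\kappa_i}Q\,da\,db$, where
$$Q=X\kappa_1\cdot X(t\kappa_k)-X(t\kappa_1)\cdot X\kappa_k .$$
The function $Q$ has compact support, and each of its four factors is bounded by $C\ell$. Thus (4.7) gives $\|\nabla_sQ\|\le C\ell^2|s|^{1/2}$. Since $\psi$ is even and has zero integral,
$$\iint m_{\kappa_i}Q\,da\,db=-\tfrac12\int\psi(s/\delta)\,\langle\nabla_sX\kappa_i,\nabla_sQ\rangle\,ds=O(\ell^3\delta^2)=O(\ell\rho^2).$$

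*Step 4: the variance.* Apply (4.2) to the cluster process. For clusters $c_1,\dots,c_i$, the difference $D_{c_1,\dots,c_i}W$ is the sum of $h$ over tuples that meet each added cluster. Write its mean as $\Phi_i+\Psi_i$, where $\Phi_i$ comes from the scattered tuples and $\Psi_i$ from the others.

By (4.6), $|\Psi_i|\le C\sigma_j$. By (4.1), $\int|\Psi_i|\,d\Lambda^i$ is at most $j!$ times the expected number of active tuples that are not scattered. Hence
$$\int\Psi_i^2\,d\Lambda^i\le C\sigma_j\{p(W)+M\rho\log\ell\}.$$

Next, $\Phi_i=\sum_{z_1\in c_1,\dots,z_i\in c_i}g_i(z_1,\dots,z_i)$. Here $g_i$ is the sum of $\int h\,d\kappa^{j-i}$ over all placements of $z_1,\dots,z_i$ among the coordinates of $h$. Clusters have at most $k$ points, so $\int\Phi_i^2\,d\Lambda^i\le k^i\int g_i^2\,d\kappa^i$. It remains to prove that $\int g_i^2\,d\kappa^i\le C\lambda_j$.

If $i\ge3$, the placed points occupy at least two windows. Then $|g_i|\le C$, and $\int|g_i|\,d\kappa^i\le C\lambda_j$.

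If $i=2$, Step 1 gives $|g_2|\le C\rho^{j-2}/(s+\delta)$, where $s$ is the time difference, and $g_2=0$ if the positions differ by more than $6(s+\delta)$. Thus $\int g_2^2\,d\kappa^2\le C\ell^2\rho^{2j-4}\log\ell\le C\lambda_j$.

If $i=1$, let $\phi(z)$ be the term from one placement of $z$. Suppose that some other coordinate is signed. Integrate it out to obtain a factor $m$ of the form $m_{\kappa_{i'}}$, and let $h^-$ be the absolute value of the remaining factors of $h$. Then
$$\phi(z)^2\le\int h^-\,d\kappa^{j-2}\ \int h^-m^2\,d\kappa^{j-2}.$$
The first integral is at most $C\delta^{-1}\rho^{j-2}$. By (4.8), the $\kappa$-integral of the second over $z$ is at most $C\rho^{j-3}\ell\rho^3$. Hence $\int\phi^2d\kappa\le C\ell^2\rho^{2j-3}\le C\lambda_j$.

The only other case is $j=3$ with $z$ in the inner coordinate. There (4.8) gives
$$\|\phi\|^2=\int_{\mathcal W_1}\int_{\mathcal W_k}m_\phi\,d\kappa\,d\kappa\le C\ell^2\delta^{3/2}\|\phi\| .$$
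So $\int\phi^2d\kappa\le C\ell^5\delta^3\le C\lambda_3$. ∎

### 4.3. Proof of Theorem 3.2

Each subsample has a law in $H_1(M)$, with $K$ replaced by $K(2R/\alpha)^k$. Since $R$ is fixed, it suffices to show that, under $H_1(M)$ and with probability tending uniformly to $1$,
$$F\le-M/C\qquad\text{and}\qquad\Delta\le CM^*. \tag{4.9}$$

The condition on $\gamma$ makes $\lambda_{k-1}$ a positive power of $\ell$. As $\lambda_{k+1}=\rho^2\lambda_{k-1}$, we have $\beta\to\infty$ and $\beta\le\rho^{-1/2}$. Moreover,
$$\beta^{-1}\sigma_{k-1}=\beta\sigma_{k+1}=M^*,\qquad\sigma_k\le M^*,\qquad\beta\rho\log\ell\to0 .$$
It follows from (2.2), (4.4) and Lemma 4.3 that
$$E(F)=-2p(W_k)+o(M),\qquad\operatorname{var}F\le CM^*(M^*+M)=o(M^2).$$
Chebyshev's inequality gives the first part of (4.9).

For the second part, note that $|D_AW_j|\le Z_A$, where $Z_A$ is defined from $W_j$. It suffices to show, for $j=k-1,k,k+1$, that $\sup_AZ_A\le C\sigma_j$ with probability tending to $1$.

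The probability that some tube meets $i$ different clusters is at most $C\delta^{-2}(C\rho)^i$. This tends to $0$ if $i$ is a large constant. We may therefore work on the event $\mathcal E$ that no tube contains more than $ik$ points. On $\mathcal E$ we have $Z_A\le C$ whenever $A$ meets two windows.

Suppose instead that $A$ lies in one window $\mathcal W$, and choose $z\in A$. Call a set of $j-2$ points of $\mathcal P$ a *witness* if they lie in windows other than $\mathcal W$ and in a common tube with $z$. Let $Y_z$ be the number of witnesses. By (4.5),
$$E(Y_z)\le C\delta^{-1}(\rho^{j-2}+\theta)\le C\bigl\{\lambda_j^{1/2}\rho^{(j-4)/2}+\rho\log\ell\bigr\}. \tag{4.10}$$

Every tuple counted by $Z_A$ contains a witness. Each point of a witness shares at most $C$ tubes with $z$. Hence, on $\mathcal E$, we have $Z_A\le CY_z$, and each point belongs to at most $C$ witnesses. Each witness then shares a cluster with at most $C_1$ witnesses, itself included, for some constant $C_1$.

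If $Y_z\ge C_1y$ for an integer $y$, greedy selection produces $y$ witnesses that use disjoint sets of clusters. By (4.1), the expected number of such families is $\{E(Y_z)\}^y/y!$; this device is due to Erdős and Tetali (1990). Therefore
$$P(\mathcal E,\ Y_z\ge C_1y)\le\{e\,E(Y_z)/y\}^y. \tag{4.11}$$

Take $y=\lceil C_2\sigma_j\rceil$, with $C_2$ a large constant. If $\lambda_j$ is a positive power of $\ell$, then by (4.10) the bound (4.11) is at most $e^{-y}$. Otherwise $\lambda_j\le1$ and $j\ge k\ge5$, so that $E(Y_z)\le C\rho^{1/2}$. In either case the bound is $o(\delta^{4})$ when $C_2$ is large enough.

The variable $Y_z$ depends on $z$ only through its window and the set of tubes containing it. The tubes are bounded by $O(\delta^{-2})$ lines, so there are $O(\delta^{-4})$ possibilities. A union bound completes the proof.

### 4.4. Proof of Theorem 3.3

Let $\mathcal P_0$ be a Poisson process of constant intensity $\ell$ on $\mathcal D$. Let $q_i$ be the joint density of the points of a standard burst of size $i$. Note that $q_1\le C$.

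**Lemma 4.4.** *Let $2\le j\le k$. Adding to $\mathcal P_0$ a Poisson number, with mean $M$, of standard bursts of size $j$ gives a law within total variation distance $CM\epsilon_j$ of the Poisson process with intensity $\ell+jMq_1$. Here $\epsilon_2=\ell^{-1}(\log\ell)^{1/2}$, and $\epsilon_j=\lambda_j^{-1/2}$ for $j\ge3$.*

*Proof.* Put $T_L=\{z:|x-L(t)|\le\delta/2\}$. Let $L$ and $L'$ be independent standard lines, and let $d=\max(|u-u'|,|v-v'|)$. The area of $T_L\cap T_{L'}$ is at most $C\delta^2/(d+\delta)$, and $d$ has density at most $Cs$ at $s$. Hence
$$\|q_i\|^2=E\bigl[\{\delta^{-2}\operatorname{area}(T_L\cap T_{L'})\}^i\bigr]\le C\int_0^1\frac{s\,ds}{(s+\delta)^i}.$$
It follows that $\ell^{-i}\|q_i\|^2\le C\epsilon_i^2$ for $2\le i\le k$.

For $0\le s\le1$, form $\mathcal P_s'$ by adding to $\mathcal P_0$ a Poisson $(sM)$ number of bursts and a Poisson $\{(1-s)jM\}$ number of single points with density $q_1$. Let $\varphi$ be a test function with values in $[0,1]$.

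Put $V_i=\ell^{-i}\sum^{\ne}q_i$, the sum being over $i$-tuples from $\mathcal P_0$. By (4.1), the mean of $\varphi$ after one more burst is added to $\mathcal P_s'$ is $E\{\varphi(\mathcal P_s')V_j\}$. After one more single point is added, it is $E\{\varphi(\mathcal P_s')V_1\}$. Differentiating the Poisson probabilities therefore gives
$$\frac{d}{ds}E\varphi(\mathcal P_s')=M\,E\{\varphi(\mathcal P_s')\,G\},\qquad G=V_j-1-j(V_1-1).$$

Now $E(G)=0$ and $E(D_zG)=0$. For $2\le i\le j$,
$$E(D_{z_1,\dots,z_i}G)=\frac{j!}{(j-i)!}\,\ell^{-i}q_i(z_1,\dots,z_i).$$
By (4.2), $E(G^2)\le C\sum_{i=2}^j\epsilon_i^2\le C\epsilon_j^2$. Integration over $s$ completes the proof. ∎

By the lemma, the distance in Theorem 3.3 is at most $CM\lambda_k^{-1/2}$. It is also at most $(k+1)M$, which bounds the probability that either process has any points besides those of $\mathcal P_0$. Hence it is at most $CM/\sigma_k$, and the theorem follows.

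### 4.5. Proof of Theorem 3.4

Put $B=\min(\lambda_{k-1}^{1/4},\ell^{1/k})$, so that $B\to\infty$ and $M=o(B)$. Since $\lambda_{k+1}\le1$, we have $B\le\rho^{-1/2}$.

Add to $\mathcal P_0$ a Poisson $(J)$ number of standard bursts whose sizes are Poisson with mean $1/B$. The result is a Cox process, with intensity $\ell+(B\delta)^{-1}\sum_LI(z\in T_L)$. The bursts of size $j$ form independent Poisson processes. Choose $J$ so that the mean number of bursts of size $k$ is $M$. The mean number of size $j$ is then
$$M_j=MB^{k-j}\,k!/j!\,.$$

We have $\sum_{j>k}M_j=O(M/B)\to0$, so bursts larger than $k$ may be deleted. For $3\le j<k$,
$$\lambda_j^{1/2}=\lambda_{k-1}^{1/2}\,\rho^{-(k-1-j)/2}\ge B^{k+1-j},$$
and so $M_j\epsilon_j=O(M/B)\to0$. Also $M_2=o(B^{k-1})=o(\ell^{1-1/k})$, and so $M_2\epsilon_2\to0$.

Superposing an independent process cannot increase total variation distance. Lemma 4.4 therefore lets us replace the bursts of sizes $2,\dots,k-1$, in turn, by Poisson points, at a total cost of $o(1)$.

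What remains is a Poisson $(M)$ number of standard bursts of size $k$, in a Poisson background of intensity $\ell+q_1\sum_{j<k}jM_j$. Since $\sum_{j<k}jM_j=o(B^k)=o(\ell)$, this law belongs to $H_1(M)$ for large $\ell$. The theorem is proved.

### 4.6. Proof of Theorem 3.5

The statistic $U$ is a strip statistic of order $k$. Under the null hypothesis, condition on the intensity and apply Lemma 4.3 with $M=0$. This gives $E(U^2)\le C_0^2\sigma_k^2$, and Markov's inequality gives the level.

Under $H_1(M)$ with $M/\sigma_k\to\infty$, Lemma 4.3 and (4.4) give $E(U)\ge M/C$ and $\operatorname{var}U=o(M^2)$. The assertion about power follows from Chebyshev's inequality.

## REFERENCES

ARIAS-CASTRO, E., DONOHO, D.L. AND HUO, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* **34**, 326–349.

BARBOUR, A.D. AND HALL, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95**, 473–480.

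BARTLETT, M.S. (1964). The spectral analysis of two-dimensional point processes. *Biometrika* **51**, 299–311.

BROADBENT, S. (1980). Simulating the ley hunter. *J. Roy. Statist. Soc.* Ser. A **143**, 109–140.

ERDŐS, P. AND TETALI, P. (1990). Representations of integers as the sum of $k$ terms. *Random Structures Algorithms* **1**, 245–261.

HALL, P., TAJVIDI, N. AND MALIN, P.E. (2006). Locating lines among scattered points. *Bernoulli* **12**, 821–839.

HUTTER, M. (2022). Testing independence of exchangeable random variables. arXiv:2210.12392.

KEEVASH, P., LIFSHITZ, N., LONG, E. AND MINZER, D. (2019). Hypercontractivity for global functions and sharp thresholds. arXiv:1906.05568.

KENDALL, D.G. AND KENDALL, W.S. (1980). Alignments in two-dimensional random sets of points. *Adv. Appl. Probab.* **12**, 380–424.

LAST, G. AND PENROSE, M.D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150**, 663–690.

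LEZAMA, J., MOREL, J.-M., RANDALL, G. AND GROMPONE VON GIOI, R. (2015). A contrario 2D point alignment detection. *IEEE Trans. Pattern Anal. Machine Intell.* **37**, 499–512.

NATTERER, F. (1986). *The Mathematics of Computerized Tomography.* Teubner, Stuttgart.

NISSIM, K., RASKHODNIKOVA, S. AND SMITH, A. (2007). Smooth sensitivity and sampling in private data analysis. *Proc. 39th ACM Symp. Theory of Computing*, 75–84.

ROTH, K.F. (1972). On a problem of Heilbronn, II. *Proc. London Math. Soc.* (3) **25**, 193–212.

SILVERMAN, B. AND BROWN, T. (1978). Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* **15**, 815–825.

SMALL, C.G. (1982). Random uniform triangles and the alignment problem. *Math. Proc. Cambridge Philos. Soc.* **91**, 315–322.

*When is a Hawkes process a Cox process?* (2026). Preprint, arXiv:2612.26908.
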